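# Distributed Parameter Estimation in Graphical Models with Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which hard constraints a Markov random field can carry and still be estimated in a distributed way. Every finite set of constraint types falls into one of two cases. Either neighbourhoods of radius one suffice on every graph, or there are graphs of bounded degree on which every estimator of sublinear radius fails, however much data it has. The first case occurs exactly when the constraints can never make the single-site Gibbs sampler reducible. For weighted $k$-colourings of graphs of large maximum degree $\Delta$, we locate the threshold for distributed estimation at $k=\Delta-\sqrt\Delta+O(1)$.

## 1 Introduction

Markov random fields (MRFs) on networks often forbid some configurations outright. Neighbouring transmitters must use different channels, a task must finish before its successor starts, and a surface may rise by at most one step between adjacent sites. In a large network one would like to fit such a model by solving small problems in parallel, each using only nearby data.

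For strictly positive models, Mizrahi, Denil and de Freitas [16] explain when this works. If a set of nodes satisfies their *Strong LAP Condition* for a clique, the potential of that clique can be read from the marginal on the set. Their argument uses potentials normalised with respect to zero. These are defined by setting variables to a reference state, which a hard constraint may forbid.

In this paper we ask whether the zero state is a convenience of the proof or a real requirement. *Which constraints leave distributed estimation possible?*

We give a complete answer in terms of the types of constraint allowed. What is needed is a *contraction*: a fixed sequence of sitewise rules that turns any feasible configuration into any other. When one exists, the domains of the Strong LAP Condition still give a consistent estimator. When none exists, no local method is consistent on all graphs, even with unlimited data and computation.

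We then ask what a bound on the degree changes, for the standard example of proper colourings. Here distributed estimation survives well below the $\Delta+2$ colours that the Gibbs sampler needs. Up to an additive constant, it breaks down where deciding colourability becomes NP-hard.

## 2 Background

Variables take values in a finite set $\mathcal D$. A *constraint language* $\Gamma$ is a finite set of relations on $\mathcal D$, of any arities. A *$\Gamma$-network* is a graph $\mathcal G=(\mathcal V,\mathcal E)$ on $M$ nodes with a list of constraints. Each constraint requires a tuple of distinct, mutually adjacent nodes to take values in some $R\in\Gamma$. An edge need not carry a constraint.

We write $\mathcal X$ for the set of feasible configurations, assumed non-empty, and $\mathcal X_A$ for its projection to $A\subseteq\mathcal V$. A *model* on the network is a distribution

$$
p(x)=\frac{1}{Z}\,\mathbf 1[x\in\mathcal X]\,e^{-E(x)},\qquad E(x)=\sum_c E_c(x_c),
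$$

where $c$ ranges over the non-empty cliques and the potentials $E_c$ are real-valued. Given $N$ independent samples, the goal is to find potentials that represent $p$. These are generally not unique.

We write $\mathcal N[A]$ for $A$ together with its neighbours, and $B_r(v)$ for the ball of radius $r$ about $v$.

### 2.1 Centralised estimation

The models on a network form an exponential family on $\mathcal X$, with the clique marginals as mean parameters. Maximum likelihood is therefore consistent for $p$ under any constraints. In particular, two different models always differ on some clique marginal. The local data jointly contain all the information needed, and the issue is whether it can be processed locally.

### 2.2 Distributed estimation

The LAP estimators [16] fit a marginal or conditional model around each clique and retain one potential from each fit. Massam and Wang [15] relate the marginal and conditional versions. Liu and Ihler [14] combine overlapping local fits in a consensus step. Our lower bounds apply to a much larger class.

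**Definition 1 (Local estimator).** In an *$r$-local estimator*, each node $v$ knows the whole network, a shared random seed independent of the data, and the $N$ samples restricted to $B_r(v)$. It outputs a real function $F_v$ on $\mathcal X_{B_r(v)}$. The fitted distribution is

$$
\hat p(x)\propto\mathbf 1[x\in\mathcal X]\exp\Big(-\sum_vF_v(x_{B_r(v)})\Big).
$$

The estimator is *consistent* if $\|\hat p-p\|_{TV}\to0$ in probability as $N\to\infty$, for every model $p$ on the network.

This includes marginal and conditional LAP, distributed pseudo-likelihood, and consensus among overlapping sub-problems. It also includes any protocol that assigns clique potentials after $r\ge1$ rounds of unrestricted message passing.

### 2.3 Hard constraints

Blanca, Chen, Štefankovič and Vigoda [5] study structure learning under hard constraints. For $k$-colourings they give an efficient algorithm when $k>\Delta$, and an exponential sample lower bound when $k<\Delta-\sqrt\Delta+\Theta(1)$. Estimation of tied parameters from a single sample is studied in [4, 10]. Kumar *et al.* [12] obtain learning lower bounds from locally indistinguishable distributions. By Section 2.1, no such pairs exist among the models on a known network.

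The combinatorial condition we use is known. Brightwell and Winkler [7] related connectivity of homomorphism spaces to *dismantlability* of the target graph. Briceño, Bulatov, Dalmau and Larose [6] extended this to arbitrary relations, using the links of Larose, Loten and Tardif [13], and characterised it by a greedy dismantling test. Chandgotia [8] used the same folding operation to extend the Hammersley–Clifford theorem on bipartite graphs.

## 3 Contributions of this paper

Our main result, Theorem 10, identifies this combinatorial condition as the exact boundary of distributed estimation. To our knowledge it is the first necessary and sufficient condition for the problem.

On the positive side, we extend the Strong LAP Argument to every contractible language. The resulting estimator has radius one and returns potentials on the original cliques. For bounded degree and bounded potentials it needs $O(\log M)$ samples to reach a fixed accuracy per clique.

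On the negative side, every other language has bounded-degree networks on which any estimator of radius $o(M)$ returns, for some model, a distribution nearly singular to the truth. Unlike the lower bound of [5], this holds with the graph known and at every sample size.

The general lower bound uses unconstrained edges and potentials on large, though bounded, cliques. Theorem 11 needs neither. It treats proper colourings with node potentials only, and gives upper and lower thresholds that differ by nine colours.

## 4 Constrained LAP argument

Let $\pi_1,\pi_2:\mathcal D^2\to\mathcal D$ be the two projections.

**Definition 2 (Contractibility).** Maps $f,g:\mathcal D^2\to\mathcal D$ are *linked* if, for every $R\in\Gamma$ of arity $\ell$, all $a,b\in R$ and all $h_1,\dots,h_\ell\in\{f,g\}$,

$$
\big(h_1(a_1,b_1),\dots,h_\ell(a_\ell,b_\ell)\big)\in R .
$$

A *contraction* is a sequence $\pi_1=f_0,f_1,\dots,f_m=\pi_2$ in which consecutive maps are linked. The language is *contractible* if it has a contraction.

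Here are three examples. In the last two, $\mathcal D=\{0,\dots,h\}$.

* **A zero state.** If replacing entries by $0$ never violates a constraint, then $\pi_1,0,\pi_2$ is a contraction. This covers the unconstrained case.
* **Surfaces, $|x_u-x_v|\le1$.** Take $\min(a,t)$ for $t=h,\dots,0$, followed by $\min(b,t)$ for $t=1,\dots,h$.
* **Precedence, $x_u<x_v$.** No constant assignment satisfies this constraint. Let $f_t(a,b)=\min(a,b)$ if $\min(a,b)<t$, and $f_t(a,b)=a$ otherwise. Suppose $a<a'$, $b<b'$ and $|t-t'|\le1$. If $f_{t'}(a',b')=a'$, it exceeds $f_t(a,b)$. Otherwise $\min(a,b)<\min(a',b')\le t$, and again $f_t(a,b)<f_{t'}(a',b')$. So $f_0,\dots,f_{h+1}$ joins $\pi_1$ to $\min$, which is joined to $\pi_2$ by symmetry.

Fix a contraction and a reference configuration $z\in\mathcal X$. For $x\in\mathcal X$, $1\le t\le m$ and $S\subseteq\mathcal V$, define

$$
x^{t,S}_v=\begin{cases}f_{t-1}(x_v,z_v)&v\in S,\\ f_t(x_v,z_v)&v\notin S.\end{cases}
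$$

This configuration is feasible because $f_{t-1}$ and $f_t$ are linked. For $g:\mathcal X\to\mathbb R$ and $T\subseteq\mathcal V$ we may therefore put

$$
\partial_Tg(x)=\sum_{t=1}^m\sum_{S\subseteq T}(-1)^{|T\setminus S|}\,g(x^{t,S}).
$$

With a zero state and $z=0$, the function $\partial_qE$ is the normalised potential of the clique $q$.

**Proposition 3.**

1. If $g$ depends only on $x_U$, then $\partial_Tg$ depends only on $x_U$ and $z_U$, and it vanishes unless $T\subseteq U$.
2. For every $g$, we have $\sum_{T\ne\emptyset}\partial_Tg(x)=g(x)-g(z)$.

*Proof.* The restriction of $x^{t,S}$ to $U$ is determined by $x_U$ and $z_U$. If $v\in T\setminus U$, the terms for $S\not\ni v$ and $S\cup\{v\}$ cancel. This proves the first part.

For fixed $t$, Möbius inversion shows that the inner sums over all $T$ add up to $g(x^{t,\mathcal V})$. The set $T=\emptyset$ contributes $g(x^{t,\emptyset})$. The non-empty sets thus contribute $g(f_{t-1}(x,z))-g(f_t(x,z))$, with the maps applied sitewise. The sum over $t$ telescopes. ∎

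**Definition 4 (Admissible domain).** Let $q$ be a clique and $q\subseteq A\subseteq\mathcal V$. If $|q|\ge2$, call $A$ *admissible* for $q$ if it satisfies the Strong LAP Condition [16]: some two nodes of $q$ are joined by no path whose interior is non-empty and lies outside $A$. If $q=\{v\}$, call $A$ admissible if $\mathcal N[v]\subseteq A$.

The set $\mathcal N[v]$ is admissible for every clique containing $v$.

**Theorem 5 (Constrained LAP Argument).** Let $\Gamma$ be contractible, let $A$ be admissible for $q$, and let $j\in q$. Then $A$ contains every clique that contains $q$, and on $\mathcal X$

$$
\partial_q\big[-\log p(x_A)\big]=\partial_q\big[-\log p(x_j\mid x_{A\setminus j})\big]=\partial_qE=\sum_{c\supseteq q}\partial_qE_c .
$$

*Proof.* For a component $W$ of $\mathcal G-A$, let $A_W=\mathcal N[W]\cap A$. Admissibility implies that no $A_W$ contains $q$. In particular no node outside $A$ is adjacent to all of $q$, which gives the first claim.

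A clique not contained in $A$ meets exactly one component $W$ and lies in $W\cup A_W$. The same holds for the nodes of a constraint. Summing out each component separately gives, for $x\in\mathcal X$,

$$
p(x_A)=\frac1Z\exp\Big(-\sum_{c\subseteq A}E_c(x_c)\Big)\prod_W\psi_W(x_{A_W}).
$$

Each factor $\psi_W$ is positive here, since $x_W$ contributes a positive term. By Proposition 3, $\partial_q$ annihilates $\log Z$, every $\log\psi_W$, and every $E_c$ with $c\not\supseteq q$. It also annihilates $\log p(x_{A\setminus j})$, which gives the conditional form. ∎

Unlike a normalised potential, $\partial_qE$ need not be a function of $x_q$ alone. The sub-problem for $q$ must therefore contribute to every clique containing $q$.

**Constrained LAP.** Take $z$ to be the first sample. For each clique $q$, choose an admissible domain $A$ and do the following in parallel.

1. Apply $\partial_q$ to minus the logarithm of the empirical marginal on $A$. Return zero if some pattern in $\mathcal X_A$ has not been observed.
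2. Fit the result by a sum $\sum_{c\supseteq q}g_{q,c}(x_c)$, using minimum-norm least squares over $\mathcal X_A$.

The output is $\hat E_c=\sum_{q\subseteq c}g_{q,c}$.

One may use the observed patterns in place of $\mathcal X_A$, returning zero whenever an unobserved pattern is called for. The two versions agree once all of $\mathcal X_A$ has been seen, so no global knowledge of the constraints is required.

### 4.1 Consistency and sample size

**Theorem 6.** Constrained LAP is consistent, and it is 1-local when each clique $q$ uses a domain $\mathcal N[v]$ with $v\in q$.

With these domains, suppose the degree is at most $\Delta$ and $|E_c|\le B$ for all $c$. There is $C=C(\Gamma,\Delta,B)$ such that the following holds for $\alpha,\delta\in(0,1)$. If $N\ge C\alpha^{-2}\log(2M/\delta)$, then with probability at least $1-\delta$ there are potentials $E_c^*$ representing $p$ exactly with $\max_c\|\hat E_c-E_c^*\|_\infty\le\alpha$.

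*Proof.* Let $E_c^*$ be the output when the true marginals are used, with the same $z$. By Theorem 5 and Proposition 3, every least-squares fit is then exact. Since $\partial_TE=0$ unless $T$ is a clique,

$$
\sum_cE_c^*(x_c)=\sum_q\partial_qE(x)=E(x)-E(z)\qquad(x\in\mathcal X).
$$

So $E^*$ represents $p$, whatever $z$ is. For each of the finitely many $z$, the output is linear in the log-marginals. Consistency follows from the law of large numbers. Locality follows from the first part of Proposition 3.

For the sample bound, we first show that no feasible local pattern is rare. Fix $A=\mathcal N[v]$ and $y\in\mathcal X$. Given $x\in\mathcal X$, define

$$
x'_u=f_{\min(\operatorname{dist}(u,A),\,m)}(y_u,x_u).
$$

On a clique these indices differ by at most one, so $x'\in\mathcal X$. Moreover $x'_A=y_A$, and $x'=x$ at distance $m$ or more from $A$. The map $x\mapsto x'$ thus alters only a fixed set of bounded size. It is boundedly many-to-one and changes the energy by a bounded amount. Hence $p(y_A)\ge\eta$ for some $\eta(\Gamma,\Delta,B)>0$.

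There are at most $M|\mathcal D|^{\Delta+1}$ local patterns. Given any $C'\ge1$, Hoeffding's inequality and a union bound show that, for large enough $C$, all empirical log-marginals are within $\alpha/C'$ of the truth with probability at least $1-\delta$.

The linear map used by a sub-problem is determined by $q$, the graph induced on $A$, $\mathcal X_A$ and $z_A$. Up to relabelling there are boundedly many possibilities, so these maps have bounded norm. Each clique receives at most $2^{\Delta+1}$ contributions. Choosing $C'$ large completes the proof. ∎

## 5 Necessity of contractibility

Since any two models can be told apart locally, we compare eight models at once. The alternating sum below is the cube argument of multiparty communication complexity [2], applied to a coupling of data sets. For $\varepsilon\in\{\pm1\}^3$, write $[\varepsilon]=\varepsilon_1\varepsilon_2\varepsilon_3$.

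**Proposition 7.** Partition $\mathcal V$ into $V_1,V_2,V_3$ so that no ball of radius $r$ meets all three parts. Suppose eight models $p^\varepsilon$ have a coupling $x^\varepsilon\sim p^\varepsilon$ in which $x^\varepsilon_{V_i}$ depends on $\varepsilon$ only through $\varepsilon_i$.

Draw $N$ independent copies of the coupling, and run an $r$-local estimator on the eight data sets with the same seed. Then the fitted distributions always satisfy

$$
\sum_\varepsilon[\varepsilon]\log\hat p^\varepsilon(x)=\text{constant on }\mathcal X .
$$

Consequently, if $\sum_\varepsilon[\varepsilon]\log p^\varepsilon$ is not constant, no $r$-local estimator is consistent for all eight models.

*Proof.* Each ball $B_r(v)$ misses some $V_i$. The output $F_v^\varepsilon$ is then unchanged when $\varepsilon_i$ is flipped, so $\sum_\varepsilon[\varepsilon]F_v^\varepsilon=0$. Only the normalising constants remain. The last claim follows by letting $N\to\infty$. ∎

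Next we show that a non-contractible language can carry one bit exactly over any distance. The construction adapts the product with a link from [6, 13].

**Proposition 8 (Wires).** Suppose $\Gamma$ is not contractible. There is $w=w(\Gamma)$ such that, for every $L\ge2$, some $\Gamma$-network has the following properties.

1. It consists of $L$ layers of $w$ nodes. Two nodes are adjacent exactly when their layers are equal or consecutive.
2. Its feasible configurations have a sign $\sigma\in\{\pm1\}$, which takes both values and can be computed from any single layer.

*Proof.* Let $\ell$ be the largest arity in $\Gamma$. A layer has $\ell|\mathcal D|$ nodes of each *type* in $\mathcal D^2$. For every $R\in\Gamma$ and $a,b\in R$, impose $R$ on every tuple of distinct nodes that lies within two consecutive layers and has types $(a_1,b_1),(a_2,b_2),\dots$.

A configuration of a layer defines a map $\mathcal D^2\to\mathcal D$, sending each type to its most frequent state. Ties are broken by a fixed order. That state occurs on at least $\ell$ nodes of the type.

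In a feasible configuration, the maps of consecutive layers are linked. Indeed, any tuple in Definition 2 can be read from distinct nodes of the required types, and these nodes are constrained by $R$.

Give a layer the sign $+1$ if its map is joined to $\pi_1$ by a sequence of linked maps, and $-1$ otherwise. All layers then have the same sign. Assigning each node the first coordinate of its type is feasible and gives the map $\pi_1$. Assigning the second coordinate is feasible and gives $\pi_2$, whose sign is $-1$ by hypothesis. ∎

**Theorem 9.** Suppose $\Gamma$ is not contractible, and let $\gamma=2^{-23}$. There are constants $w,B$, depending only on $\Gamma$, such that for all $r,K\ge1$ some $\Gamma$-network with $M=6wrK$ nodes and degree less than $3w$ has the following property. For every $r$-local estimator and every $N$, there is a model with $|E_c|\le B$ for which

$$
\Pr\big(\|\hat p-p\|_{TV}\ge1-e^{-\gamma K}\big)\ge1-e^{-\gamma K}.
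$$

The model comes from a fixed finite family, so no $r$-local estimator is consistent on this network.

*Proof.* **A ring of wires.** Take three wires $V_1,V_2,V_3$ with $L=2r$. In cyclic order, join the last layer of each completely to the first layer of the next, with no new constraints. A ball of radius $r$ meets at most $L+1$ consecutive layers, and hence at most two wires.

Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the three signs, and let $\nu(\pm1)$ count the configurations of one wire with each sign. Define

$$
P^\varepsilon(\sigma)=\frac18\Big(1+\frac{\varepsilon_1\varepsilon_2\,\sigma_1\sigma_2+\varepsilon_3\,\sigma_2\sigma_3}{4}\Big),
\qquad
p^\varepsilon(x)=\frac{P^\varepsilon(\sigma)}{\nu(\sigma_1)\nu(\sigma_2)\nu(\sigma_3)} .
$$

Checking the four values of $(\varepsilon_1\varepsilon_2\sigma_1\sigma_2,\ \varepsilon_3\sigma_2\sigma_3)$ gives

$$
\log P^\varepsilon(\sigma)=\text{const}+\tfrac{\log3}{4}\big(\varepsilon_1\varepsilon_2\sigma_1\sigma_2+\varepsilon_3\sigma_2\sigma_3\big)-\tfrac{\log(4/3)}{4}\,[\varepsilon]\,\sigma_1\sigma_3 .
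$$

Each product $\sigma_i\sigma_j$ is a function on the clique where wires $i$ and $j$ meet. The term $\log\nu(\sigma_i)\le wL\log|\mathcal D|$ can be split equally among the $L$ layers of wire $i$. Thus each $p^\varepsilon$ is a model with bounded potentials, and

$$
\sum_\varepsilon[\varepsilon]\log p^\varepsilon(x)=-2\log(4/3)\,\sigma_1\sigma_3. \tag{1}
$$

**The coupling.** Let $U_1,U_2,U_3$ be independent uniform signs. Using one further random choice for all $\varepsilon$, set

$$
\sigma^\varepsilon=\begin{cases}(\varepsilon_1U_1,\ \varepsilon_2U_1,\ U_3)&\text{with probability }1/4,\\ (U_1,\ U_2,\ \varepsilon_3U_2)&\text{with probability }1/4,\\ (U_1,\ U_2,\ U_3)&\text{with probability }1/2.\end{cases}
$$

Then $\sigma^\varepsilon\sim P^\varepsilon$, and $\sigma_i^\varepsilon$ depends on $\varepsilon$ only through $\varepsilon_i$. For each wire, independently draw one uniform configuration of each sign, and let $x^\varepsilon$ use the one with sign $\sigma_i^\varepsilon$. Proposition 7 now applies.

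**One of the eight fits is always bad.** Call a fit *bad* if $\|\hat p^\varepsilon-p^\varepsilon\|_{TV}\ge2^{-9}$. Fix the data and the seed, and suppose no fit is bad.

Draw $x$ and $x'$ uniformly from the configurations with signs $(1,1,1)$ and $(1,1,-1)$ respectively. Since $P^\varepsilon\ge1/16$,

$$
\mathbb E\sum_\varepsilon\left(\Big|\frac{\hat p^\varepsilon(x)}{p^\varepsilon(x)}-1\Big|+\Big|\frac{\hat p^\varepsilon(x')}{p^\varepsilon(x')}-1\Big|\right)\le32\sum_\varepsilon\|\hat p^\varepsilon-p^\varepsilon\|_{TV}<\frac12 .
$$

Fix $x,x'$ for which the sum is below $1/2$, and put $H=\sum_\varepsilon[\varepsilon]\log(\hat p^\varepsilon/p^\varepsilon)$. We have $|\log u|\le2|u-1|$ when $|u-1|\le1/2$, so $|H(x)-H(x')|<1$. But Proposition 7 and (1) give $H(x)-H(x')=4\log(4/3)>1$, a contradiction.

**Many rings.** Take $K$ disjoint rings, with independent couplings and independent uniform choices of $\varepsilon$. Both $p$ and $\hat p$ are products over the rings.

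Condition on the seed and the coupling variables. The fit on a ring then depends only on that ring's $\varepsilon$, and it is bad with probability at least $1/8$. By the Chernoff bound, at least $K/16$ rings are bad, except with probability $e^{-K/64}$.

The affinity $\sum_x\sqrt{p(x)\hat p(x)}$ is multiplicative over rings, and it lies between $1-TV$ and $\sqrt{1-TV^2}$. Each bad ring contributes a factor of at most $\exp(-2^{-19})$. So $K/16$ bad rings force $\|\hat p-p\|_{TV}\ge1-e^{-\gamma K}$. By averaging, some fixed choice of the $\varepsilon$'s attains the same probability bound. ∎

**Theorem 10 (Dichotomy).** For a constraint language $\Gamma$, the following are equivalent.

1. $\Gamma$ is contractible.
2. Every $\Gamma$-network has a consistent 1-local estimator.
3. For some $r$, every $\Gamma$-network has a consistent $r$-local estimator.
4. The single-site Gibbs sampler is irreducible on every $\Gamma$-network.

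When these fail, there are networks of bounded degree on which consistency requires radius $\Omega(M)$.

*Proof.* Theorem 6 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Theorem 9 with $K=1$ gives $3\Rightarrow1$ and the last claim.

The equivalence of 1 and 4 is due to [6], and is quickly recovered here. Given a contraction, shrinking $S$ one node at a time in $x^{t,S}$, for $t=1,\dots,m$, moves $x$ to $z$ through feasible configurations. Without a contraction there is a wire, and no single-site change alters its sign. ∎

Condition 4 makes examples easy to check. Equality, disequality, parity and exactly-one constraints are not contractible, since each can produce isolated configurations on a single clique. Neither is $x_u\le x_v$, which yields equality when imposed in both directions. Strict precedence, by contrast, always permits estimation at radius one.

## 6 Colourings of bounded degree

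A *weighted $k$-colouring model* has $\mathcal D=\{1,\dots,k\}$, the constraint $x_u\ne x_v$ on every edge, and energy $E(x)=\sum_vE_v(x_v)$. In this section, consistency refers to these models only.

On graphs of maximum degree $\Delta$, the Gibbs sampler can be reducible whenever $2\le k\le\Delta+1$. Theorem 10 might suggest that distributed estimation fails there too. The true threshold is lower.

**Theorem 11.**

1. There is $\Delta_0$ such that, if $\Delta\ge\Delta_0$ and $k\ge\Delta-\sqrt\Delta+10$, every $k$-colourable graph of maximum degree at most $\Delta$ has a consistent 3-local estimator. Its output is a set of node potentials.
2. If $4\le k\le\Delta-\sqrt\Delta+1$, then for every $r\ge1$ some $k$-colourable graph of maximum degree at most $\Delta$, with $O_\Delta(r)$ nodes, has no consistent $r$-local estimator.

### 6.1 Estimation above the threshold

We use two published results.

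* **Molloy and Reed** [17]; see also [3]. For sufficiently large $\Delta$ and any integer $k\ge\Delta-\sqrt\Delta+4$, a graph of maximum degree at most $\Delta$ is $k$-colourable if each closed neighbourhood induces a $k$-colourable graph.
* **Haxell** [11]. If the nodes of a graph of maximum degree at most $d$ are partitioned into sets of size at least $2d$, some independent set contains one node from each part.

The plan is to divide the graph into small blocks, so that any two colour classes within a block can be exchanged in some surrounding colouring. These exchanges need not connect the colourings, but they will determine the potentials.

If $k>\Delta$, replace $\Delta$ by $k$. We may thus assume $k\le\Delta$. Put $n=\Delta+1$ and $d=\Delta-k+3$. Then

$$
k-2=n-d,\qquad n>(d+7)^2. \tag{2}
$$

A *core* is a set of at most $n$ nodes inducing a graph of minimum degree at least $k-2$ and chromatic number at least $k-1$. A node of a core has at most $d-1$ neighbours outside it, and is non-adjacent to at most $d-1$ other nodes inside it.

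If cores $Q,Q'$ share a node $v$, each contains at least $n-d+1$ of the at most $n$ nodes of $\mathcal N[v]$. Hence

$$
|Q\setminus Q'|\le2d-2. \tag{3}
$$

A core has more than $4d$ nodes, so two cores that meet a third also meet each other. Meeting is therefore an equivalence relation on cores. We call the union of an equivalence class a *cluster*. Distinct clusters are disjoint. They play the role of the dense sets in [17].

**Proposition 12.** Let $C$ be a cluster.

1. Each node of $C$ has fewer than $d$ neighbours outside $C$.
2. $C$ has diameter at most two and at most $n+6$ nodes.
3. In any proper colouring of $C$, two colour classes together contain at most $d+7$ nodes, and at least $n-2d-4$ classes are singletons.

*Proof.* The first part holds because each node lies in a core.

Fix a core $Q\subseteq C$. An optimal colouring of $Q$ has at least $2(n-d+1)-n$ singleton classes. Their nodes form a clique, since otherwise two classes could be merged. Let $W$ be a subclique of size $n-2d$.

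Every node of $C$ lies in a core meeting $Q$, so by (3) it has at least $|W|-3d=n-5d$ neighbours in $W$. As $|W|>6d$, any two nodes of $C$ have a common neighbour.

Each node of $W$ has at most $2d$ neighbours outside $W$. Counting edges and using (2),

$$
|C\setminus W|\le\frac{2d(n-2d)}{n-5d}=2d+\frac{6d^2}{n-5d}\le2d+6 .
$$

This proves the second part.

A proper colouring of $C$ has at least $n-d+1$ non-empty classes. The sum of (size $-\,1$) over these classes is thus at most $d+5$. Both claims of the third part follow. ∎

The *blocks* are the clusters and the single nodes lying in no cluster.

**Proposition 13 (Exchange).** Let $C$ be a block, $x\in\mathcal X$, and $a\ne b$ two colours. Let $I$ and $J$ be the nodes of $C$ that $x$ colours $a$ and $b$. There is $y\in\mathcal X$ that agrees with $x$ on $I\cup J$ and uses neither $a$ nor $b$ on $\mathcal N[I\cup J]\setminus(I\cup J)$.

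*Proof.* **Single nodes.** Let $C=\{v\}$. If $x_v\notin\{a,b\}$, take $y=x$. Otherwise add a new node $v'$ adjacent to all of $\mathcal N[v]$. It suffices to $k$-colour the enlarged graph, since we can then permute colours so that $v$ receives $x_v$ and $v'$ receives the other of $a,b$.

The enlarged graph has maximum degree at most $\Delta+1$. If it is not $k$-colourable, then by the Molloy–Reed theorem neither is some closed neighbourhood. Take a minimal non-$k$-colourable induced subgraph of that neighbourhood. It has at most $n+1$ nodes and minimum degree at least $k$. It contains both $v$ and $v'$, because deleting either from the enlarged graph leaves a copy of $\mathcal G$. Removing $v'$ from it leaves a core containing $v$, a contradiction.

**Clusters.** Let $C$ be a cluster. Call a node of another cluster $C'$ *available* if it has no neighbour in $I\cup J$ and no other node of $C'$ shares its colour under $x$. By Proposition 12 and (2), the number of available nodes in $C'$ is at least

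$$
n-2d-4-d(d+7)\ge4d .
$$

In each such $C'$, choose two disjoint sets of $2d$ available nodes. The edges between different clusters form a graph of degree less than $d$. Applying Haxell's theorem twice gives disjoint independent sets $S_a,S_b$, each consisting of one available node from every cluster other than $C$.

Delete $I\cup J\cup S_a\cup S_b$ to obtain a graph $\mathcal G'$. On what remains of any cluster, $x$ uses at most $k-2$ colours.

We claim that $\mathcal G'$ is $(k-2)$-colourable. Otherwise, by the Molloy–Reed theorem, some closed neighbourhood in $\mathcal G'$ contains a minimal non-$(k-2)$-colourable induced subgraph. This subgraph has at most $n$ nodes and minimum degree at least $k-2$, so it is a core. It therefore lies in what remains of a cluster, which is impossible.

Colour $\mathcal G'$ without using $a$ or $b$. Give colour $a$ to $I\cup S_a$ and colour $b$ to $J\cup S_b$. This is the required $y$. ∎

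*Proof of Theorem 11, part 1.* For a block $C$, put $A=\mathcal N[C]$ and $E_C(x)=\sum_{v\in C}E_v(x_v)$. By Proposition 12, $A$ lies within distance three of any node of $C$.

If $y,y'\in\mathcal X_A$ agree outside $C$, they have the same feasible extensions beyond $A$. Hence

$$
E_C(y)-E_C(y')=\log p(y')-\log p(y), \tag{4}
$$

where $p$ denotes the marginal on $A$.

One node of $C$ collects the equations (4) for all observed pairs of this kind and substitutes the empirical marginal. It solves for node potentials on $C$ by minimum-norm least squares. Almost surely every pattern is eventually observed, and the output converges to an exact solution $(E_v^*)_{v\in C}$ of all the equations.

Put $g_v=E_v^*-E_v$ and $g(x)=\sum_{v\in C}g_v(x_v)$. Then $g(y)=g(y')$ for every pair in (4). We show that $g$ is constant on $\mathcal X$.

Let $x\in\mathcal X$, and let $\tau$ transpose two colours $a,b$. Take $y$ from Proposition 13, and form $y'$ by exchanging $a$ and $b$ on $I\cup J$. Then $y'$ is feasible. Since $g$ is a sum over nodes,

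$$
g(x)-g(\tau x)=g(y)-g(y')=0 .
$$

The set $\mathcal X$ is closed under colour permutations, and transpositions generate these. Averaging over all permutations gives

$$
g(x)=\frac1k\sum_{v\in C}\sum_{a=1}^kg_v(a),
$$

which does not depend on $x$. The blocks partition $\mathcal V$, so the limiting energy differs from $E$ by a constant on $\mathcal X$. ∎

### 6.2 Impossibility below the threshold

*Proof of Theorem 11, part 2.* **The graph.** A *chain* has $r+2$ *terminals* in a row. Between each consecutive pair place a new $(k-1)$-clique joined completely to both. All terminals of a chain must then share a colour.

Arrange three chains cyclically, joining the last terminal of each to the first terminal of the next by an edge. A connected set meeting all three chains uses two of these edges, so it contains both ends of some chain. These ends are at distance $2r+2$. Hence no ball of radius $r$ meets all three chains.

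**Reducing the degree.** Terminals have degree at most $2(k-1)$, and the other nodes have degree $k\le\Delta$. We split the terminals using the reduction of Emden-Weinert, Hougardy and Kreuter [9].

Let $s=\Delta-k+2$. A gadget of level $0$ is a single node, called a *port*. A gadget of level $j+1$ consists of $s$ gadgets of level $j$ and a new $(k-1)$-clique. Each clique node is joined to one port with spare degree in each smaller gadget, and so has degree $\Delta$. The ports are those of the smaller gadgets. By induction, all ports share a colour in any proper $k$-colouring, and every common colour can occur.

Let $c_j$ be the total spare degree of the ports at level $j$. Then

$$
c_0=\Delta,\qquad c_{j+1}=s(c_j-k+1).
$$

Since $s-1\ge\sqrt\Delta$, we have $c_1=s(s-1)>c_0$. Also $c_{j+1}-c_j=s(c_j-c_{j-1})$, so $c_j$ increases without bound.

Replace each terminal by a gadget with $c_j\ge2(k-1)$, and distribute its edges among the ports. The new graph has degree at most $\Delta$ and $O_\Delta(r)$ nodes. Contracting the gadgets does not increase distances, so there is still no ball of radius $r$ meeting all three chains.

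A proper colouring now consists of three distinct chain colours $y_1,y_2,y_3$, together with a colouring of each chain. By symmetry, the number of colourings of chain $i$ does not depend on $y_i$.

**The models.** Put $\rho_i=(2+\varepsilon_i)/10$ for $i=1,2,3$, and $\rho_0=1-\rho_1-\rho_2-\rho_3$. Define $p^\varepsilon$ by giving colour $1$ the weight $(k-3)\rho_i/\rho_0$ at one port of chain $i$. All other weights are one.

There are $(k-1)(k-2)$ triples with $y_i=1$, and $k-3$ times as many that avoid colour $1$. Hence chain $i$ has colour $1$ with probability $\rho_i$, and no chain has it with probability $\rho_0$. Conditional on any of these four events, the colouring is uniform.

To couple the models, draw distinct $y_1,y_2,y_3$ uniformly from $\{2,\dots,k\}$. Independently draw a uniform index $i$ and a uniform $U\in[0,1]$, and reset $y_i$ to $1$ if $U\le3\rho_i$. Fill in the chains using uniform colourings drawn independently in advance, one for each chain and colour. Chain $i$ then depends on $\varepsilon$ only through $\varepsilon_i$.

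Finally, $\sum_\varepsilon[\varepsilon]\log p^\varepsilon(x)$ is zero when some chain has colour $1$. Otherwise it equals

$$
\sum_\varepsilon[\varepsilon]\log\rho_0=\log\frac{1\cdot5^3}{3^3\cdot7}\ne0 .
$$

Proposition 7 completes the proof. ∎

## 7 Conclusion

The zero state in the Strong LAP Argument can be replaced by a contraction, and no weaker condition on the constraint language permits distributed estimation on all networks. The radius required is at most one in the first case and linear in the size of the network in the second.

For colourings with large maximum degree $\Delta$, estimation remains local down to $\Delta-\sqrt\Delta+O(1)$ colours. Up to an additive constant, this is the NP-hardness threshold for colourability [9, 17].

Theorem 11 leaves at most nine values of $k$ near the threshold undecided. It also proves consistency only, and we do not know whether $O(\log M)$ samples suffice throughout its positive range.
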